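# Optimal error bounds for density estimation with U-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study density estimation by stagewise minimization of the $U$-divergence over a dictionary of $N$ densities. The known error bound contains a stochastic term of order at least $n^{-1/2}$. We run the algorithm on two halves of the sample, clip the outputs and merge them through the mean generated by $U$. For every $\beta$-power divergence with bounded words, this attains the minimax remainder, which is of order $N/n$ when $N\le\sqrt n$. For the Kullback-Leibler divergence it gives $N(\log n)/n$ for an arbitrary target and unbounded density ratios, and the logarithm is necessary. A companion mixture estimator is optimal in terms of the dimension of the dictionary, uniformly in $\beta$. For $\beta<1$, no estimator of the original form achieves these rates.

**Keywords** Density estimation · Stagewise minimization · $U$-divergence · Aggregation · Minimax rate

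## 1 Introduction

Boosting-type methods build a density estimator by adding one simple density, called a word, at a time. Klemelä (2007) analyzed such a method for the $L_2$ norm. Naito and Eguchi (2013) extended it to the $U$-divergence $D_U$, where $U$ is convex, $u=U'$ and $\xi=u^{-1}$.

Let $X_1,\dots,X_n$ be independent with density $f$. Let $\mathcal D$ be a dictionary of $N$ words and $\mathcal C$ the convex hull of $\xi(\mathcal D)$. The excess risk of an estimator $\tilde f$ is
$$\mathcal E(\tilde f)=E_fD_U(f,\tilde f)-\inf_{g\in\mathcal C}D_U(f,u(g)).$$
Theorem 1 of Naito and Eguchi (2013) states that their estimator satisfies, after $M$ stages,
$$\mathcal E\le 2E_f\sup_{\phi\in\mathcal D}|\nu_n(\xi(\phi))|+\tau,\qquad \tau=\frac{\theta^2B_U^2}{M+\theta-1}+\varepsilon, \tag{1}$$
where $\nu_n$ is the centered empirical operator. Except in degenerate cases, the first term is at least of order $n^{-1/2}$. A term of this kind remains in the recent regression version by Matsuno and Naito (2026).

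Faster rates are known in special cases. For the $L_2$ norm they are classical (Rigollet and Tsybakov 2007; Bellec 2017), and we claim no new rate there. For the Kullback-Leibler divergence, $u(\mathcal C)$ consists of geometric mixtures. Butucea et al. (2017) use geometric mixtures to compete with the best single word under boundedness conditions. Dalalyan and Sebbar (2018) and Compton et al. (2026) treat linear mixtures, the latter obtaining the rate $N/n$ for arbitrary words when $f$ belongs to the model.

The general tool under misspecification is Bayesian averaging for mixable losses (Vovk 1990; Foster et al. 2018; Marsden et al. 2021). If $\mathcal C$ has dimension $r\le N-1$ and its elements differ by at most $R$, this approach gives a remainder of the form $(r/n)\log(nR)$.

We show that either $R$ or $n$ can be removed from this logarithm, but not both.

* A modified stagewise estimator retains (1) and, under a curvature condition on $U$, has a remainder of order $r/n$ for bounded $R$. For the Kullback-Leibler divergence, its clipped version has remainder $O(N(\log n)/n)$ even when $R=\infty$ (Theorem 1).
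* A mixture estimator has a remainder of order $(r/n)\log(e+R)$ (Theorem 2).
* These bounds lead to the minimax rates for all $\beta$-power divergences and for the Kullback-Leibler divergence (Theorem 3).
* The modification is needed. Estimators with values in $u(\mathcal C)$ cannot beat $n^{-(1+\beta)/2}$, even for two words (Theorem 4).

Section 2 fixes the notation and Sect. 3 defines the estimators. Upper bounds are given in Sect. 4 and lower bounds in Sect. 5. Section 6 discusses limitations. The proofs are collected in the Appendix.

## 2 U-divergence and U-loss function

### 2.1 U-divergence

Densities are defined on a measurable set $\mathcal X\subset\mathbb R^d$. Let $U\ge0$ be twice continuously differentiable on an interval $I$, and suppose that $u=U'$ is an increasing bijection from $I$ onto $[0,\infty)$ or $(0,\infty)$. With $\Xi(s)=\sup_{t\in I}\{st-U(t)\}$, define
$$D_U(f,p)=\int\{\Xi(f)-f\xi(p)+U(\xi(p))\}\,dx .$$
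The integrand is nonnegative, and $p$ need not integrate to one.

*Example 1 (The Kullback-Leibler divergence)* For $U(t)=e^t$ we have $D_U(f,p)=\int\{f\log(f/p)-f+p\}$. We call this the case $\beta=0$.

*Example 2 ($\beta$-power divergence)* For $0<\beta\le1$, let $U(t)=(1+\beta t)^{1+1/\beta}/(1+\beta)$ on $[-1/\beta,\infty)$. Then $\xi(s)=(s^\beta-1)/\beta$. The value $\beta=1$ gives half the squared $L_2$ distance.

In both examples the integrand is $d_\beta(f(x),p(x))$, where
$$d_\beta(s,t)=\int_t^s(s-z)z^{\beta-1}dz .$$

### 2.2 U-loss function

The dictionary $\mathcal D=\{\phi_1,\dots,\phi_N\}$ is nonrandom. Its words take values in $u(I)$ and satisfy $\int U(\xi(\phi_j))<\infty$. Let $r$ be the affine dimension of $\mathcal C$. We exclude the trivial case $r=0$ and identify $\mathcal C$ with a convex body in $\mathbb R^r$.

Put $\bar g=\max_j\xi(\phi_j)$, $\underline g=\min_j\xi(\phi_j)$ and $Ph=\int hf$. For measurable $g$ with $\underline g\le g\le\bar g$, let
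$$W(g)=\int U(g)\,dx,\qquad L(g)=P(\bar g-g)+W(g).$$
We assume throughout that $\inf_{\mathcal C}D_U(f,u(g))<\infty$, since otherwise there is nothing to bound. Then $D_U(f,u(\bar g))$ is finite, because it is at most $D_U(f,u(g))+W(\bar g)$. Hence $D_U(f,u(g))$ equals $L(g)$ plus a finite constant. Write $L^*=\inf_{\mathcal C}L$.

We take $n=2m$; if $n$ is odd, one observation is discarded. For $s=1,2$, the empirical loss $\widehat L_s$ is obtained from $L$ by replacing $P$ with the average over the $s$th half of the sample. We write $P_k$ for the average over $X_1,\dots,X_k$, and $\nu_k=P_k-P$.

## 3 Estimator and algorithm

### 3.1 Form of the estimator

For a probability measure $\mu$ on functions $g$, write $\mu(F)=\int F\,d\mu$. Its *$U$-mean* is
$$G_\mu(x)=U^{-1}\Big(\int U(g(x))\,\mu(dg)\Big).$$
Both of our estimators have the form $u(G_\mu)$. In Examples 1 and 2, this is the power mean of order $1+\beta$ of the functions $u(g)$.

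### 3.2 Algorithm

Fix $M\ge1$, $\theta\ge2$, $\varepsilon>0$ and $A\in(0,\infty]$. Let $\pi_k=\theta/(k+\theta)$, so that $\pi_0=1$. For a function $g$, put $g^A=\max\{g,\bar g-A\}$. The *stagewise estimator* $\hat f_A$ is computed as follows.

**Step 1** For $s=1,2$ and $k=0,\dots,M-1$, let $g_{s,k}=(1-\pi_k)g_{s,k-1}+\pi_k\xi(\phi)$, where $\phi\in\mathcal D$ minimizes $\widehat L_s(g_{s,k})$ to within $\pi_k\varepsilon$. Use the same selection rule on both halves, and put $\hat g_s=g_{s,M-1}$.

**Step 2** Clip the outputs to $\hat g_1^A$ and $\hat g_2^A$.

**Step 3** Return
$$\hat f_A=u\Big(U^{-1}\Big(\frac{U(\hat g_1^A)+U(\hat g_2^A)}2\Big)\Big).$$

Step 1 is the algorithm of Naito and Eguchi (2013), run twice. The cost is that of two runs, plus the evaluation of $\bar g$ when $A<\infty$.

The *mixture estimator* uses the constants $\kappa$ and $R$ of Sect. 4.1. Put $\Gamma=4\kappa+R$ and $\alpha=\kappa/\Gamma$. For $s=1,2$, let $\mu^{(s)}$ have Lebesgue density proportional to $\exp(-m\widehat L_s/\Gamma)$ on $\mathcal C$. Let $T_1<\dots<T_m$ be the first arrival times of an independent unit-rate Poisson process, and define probability measures
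$$\mu_j(dg)\propto\exp\Big[\frac1\kappa\Big\{\sum_{i<j}g(X_{m+i})-T_jW(g)\Big\}\Big]\,\mu^{(1)}(dg),\qquad j=1,\dots,m .$$
The estimator is
$$\bar f=u(G_\Pi),\qquad \Pi=\alpha\,\frac{\mu^{(1)}+\mu^{(2)}}2+\frac{1-\alpha}m\sum_{j=1}^m\mu_j .$$
Expectations involving $\bar f$ also average over the $T_j$.

### 3.3 Interpretation

Define
$$J(a,b)=U^{-1}\Big(\frac{U(a)+U(b)}2\Big)-\frac{a+b}2\ \ge 0 .$$
If $G$ is the $U$-mean of two functions $a$ and $b$ with equal weights, then
$$L(G)=\tfrac12\{L(a)+L(b)\}-PJ(a,b). \tag{2}$$
Thus Step 3 gains whenever the two runs disagree. This gain is weighted by $f$, as the sampling noise is. The curvature of $L$ is instead weighted by $U''(g)$, which can be tiny where $f$ is large. Clipping protects against regions that both runs miss.

### 3.4 Related methods

*Aggregation.* Averaging over subsamples goes back to bagging (Breiman 1996). The gain from leaving the model underlies the star estimator (Audibert 2007) and offset complexities (Liang et al. 2015). Mourtada and Gaïffas (2022) exploit it for misspecified Gaussian and logistic models, and Marsden et al. (2021) separate proper from improper prediction in other models. Lemma 3 below is standard and uses Maurey's sampling argument, as in Tsybakov (2003).

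*Exponential weights.* The $\mu_j$ form a continuous-time version of the progressive mixture rule (Yang 2000; Catoni 2004). The shrinking argument in the proof of Theorem 2 is that of Blum and Kalai (1999), and localizing the prior is an idea developed by Catoni (2007). Høgsgaard et al. (2026) combine a tilting inequality with a leave-one-out argument for bounded losses. Lemmas 5 and 6 have the same pattern, but log-concavity allows us to dispense with any upper bound.

## 4 Error bounds

### 4.1 Assumptions

**Assumption 1** $\int U''(g)\{\xi(\phi)-\xi(\phi')\}^2dx\le B_U^2$ for all $g\in\mathcal C$ and $\phi,\phi'\in\mathcal D$.

**Assumption 2** There is $\kappa>0$ such that $U'\le\kappa U''$ on an interval containing all values of the functions in $\mathcal C$.

**Assumption 3** $\bar g-\underline g\le R<\infty$.

Assumption 1 is the hypothesis of (1). None of these assumptions involves $f$.

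*Example 3 (The Kullback-Leibler divergence)* Assumption 2 always holds with $\kappa=1$.

*Example 4 ($\beta$-power divergence)* If the words are bounded by $B$, all three assumptions hold with $B_U^2=2B^\beta/\beta^2$, $\kappa=B^\beta$ and $R=B^\beta/\beta$. The words may vanish.

### 4.2 Lemmas

The first result is Lemma 4 of Naito and Eguchi (2013).

**Lemma 1** *Under Assumption 1, $\widehat L_s(\hat g_s)\le\min_{\mathcal C}\widehat L_s+\tau$, with $\tau$ as in (1).*

**Lemma 2** *The map $\mu\mapsto L(G_\mu)$ is convex. Under Assumption 2,*
$$G_\mu(x)\ge\kappa\log\mu\big(e^{g(x)/\kappa}\big),\qquad J(a,b)\ge\frac{(a-b)^2}{8\kappa+2|a-b|}$$
*for $a,b$ in the interval of that assumption.*

**Lemma 3** *Under Assumption 3, fix $b\in\mathcal C$, $0<t\le1/R$ and an integer $k\ge1$. Then*
$$E\sup_{g\in\mathcal C}\{\nu_m(g-b)-tP(g-b)^2\}\le\min\Big\{\frac r{4tm},\ \frac{k\log(e+eN/k)}{tm}+\frac{tR^2}{4k}\Big\}.$$

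The next fact is well known; see Kalai and Vempala (2006) for linear $F$.

**Lemma 4** *If $F$ is continuous and convex on $\mathcal C$, and $\mu$ has density proportional to $e^{-F}$, then $\mu(F)\le\min F+r$.*

Let $\chi(y)=y-y^2/2$ for $y\le1$ and $\chi(y)=1/2$ for $y\ge1$. This function is concave and nondecreasing.

**Lemma 5** *Let $\mu$ have a log-concave density on $\mathcal C$, and let $Y\ge-1$ be affine on $\mathcal C$. Then*
$$\frac{\mu(Ye^{-Y/8})}{\mu(e^{-Y/8})}\ge\mu(\chi(Y)).$$

**Lemma 6** *Let $v_g(x)\ge-1$ be affine in $g\in\mathcal C$ and measurable in $x$. Then*
$$E\sup_{g\in\mathcal C}\{P\chi(v_g)-P_mv_g\}\le\frac{26r}m .$$

*Remark 1* Lemma 6 is the main tool for unbounded dictionaries. It has no logarithmic factor and requires no moment of $v_g$.

**Lemma 7** *Suppose Assumptions 2 and 3 hold, and let $E'$ denote expectation given the first half of the sample. For any probability measure $\sigma$ on $\mathcal C$ determined by that half,*
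$$\frac1m\sum_{j=1}^mE'L(G_{\mu_j})\le\sigma(L)+\frac\kappa m\,\mathrm{KL}(\sigma,\mu^{(1)}).$$

### 4.3 Error bound for stagewise estimator

Put $\ell=\log(e+N/\sqrt n)$ and $\rho(A)=\int\{U(\underline g^A)-U(\underline g)\}dx$. Our main result is the following.

**Theorem 1** *Suppose Assumption 1 holds, and let $\tau$ be as in (1).*

*(i) If each $\xi(\phi)$ is $P$-integrable, then $\hat f_\infty$ satisfies (1).*

*(ii) Under Assumptions 2 and 3,*
$$\mathcal E(\hat f_\infty)\le(4\kappa+R)\min\Big\{\frac rn,\ 17\sqrt{\frac\ell n},\ 1\Big\}+\tau .$$

*(iii) Under Assumption 2, for every $0<A<\infty$,*
$$\mathcal E(\hat f_A)\le52(4\kappa+A)\frac rn+\rho(A)+\tau .$$

*Remark 2* For the Kullback-Leibler divergence, $\rho(A)\le e^{-A}\int\max_j\phi_j\le Ne^{-A}$. Therefore
$$\mathcal E(\hat f_{\log n})\le(52\log n+209)\frac Nn+\tau . \tag{3}$$
The normalized estimator obeys the same bound. Indeed, if $\gamma=\int p$, then $D_U(f,p/\gamma)=D_U(f,p)+1-\gamma+\log\gamma\le D_U(f,p)$.

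*Remark 3* Assumption 1 enters only through Lemma 1. Without it, Theorem 1 holds for any rule in Step 1 that minimizes $\widehat L_s$ over $\mathcal C$ to within $\tau$. The proof does not use that the words integrate to one.

### 4.4 Error bound for mixture estimator

The mixture estimator reduces the dependence on $R$ from linear to logarithmic.

**Theorem 2** *Under Assumptions 2 and 3,*
$$\mathcal E(\bar f)\le\frac{2\kappa r}n\Big\{4+\log\Big(4+\frac R\kappa\Big)\Big\}.$$

## 5 Lower bounds

For a class of dictionaries, each with its own domain $\mathcal X$, let
$$\mathcal M=\sup_{\mathcal D}\ \inf_{\tilde f}\ \sup_f\ \mathcal E(\tilde f),$$
where the infimum is over all estimators. The letters $c$ and $C$, and the symbol $\asymp$, refer to positive absolute constants.

**Theorem 3** *(a) Let $0<\beta\le1$ and $2\le r\le n$. For dictionaries of dimension at most $r$ with words bounded by $B$,*
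$$\mathcal M\asymp B^\beta\,\frac rn\,\log\frac e\beta .$$

*(b) Let $0<\beta\le1$, $N\ge2$ and $\psi=\min\{N/n,\sqrt{\ell/n},1\}$. For dictionaries of at most $N$ words bounded by $B$,*
$$cB^\beta\psi\le\mathcal M\le CB^\beta\psi/\beta .$$

*(c) Let $\beta=0$ and $N\ge3$. For dictionaries of at most $N$ arbitrary positive words,*
$$\mathcal M\asymp\frac Nn\log\Big(1+\frac nN\Big)+\frac{\log N}n .$$

*Remark 4* The mixture estimator attains the rate in (a). Once $\tau$ is small enough, the stagewise estimator attains the rate in (b) for each fixed $\beta$. By (3), it also attains the rate in (c) when $N\le n^a$ for a fixed $a<1$. Part (c) contrasts with the logarithm-free rate of Compton et al. (2026) for well-specified linear mixtures.

**Theorem 4** *Let $0\le\beta\le1$. For every $n$ there is a dictionary of two words, satisfying Assumptions 1–3 with $B_U=\kappa=R=1$, such that*
$$\sup_f\mathcal E(\tilde f)\ge(68\sqrt n)^{-(1+\beta)}$$
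*for every estimator with values in $u(\mathcal C)$, and also for its normalized form.*

Theorem 4 covers the stagewise, normalized and mixture estimators of Naito and Eguchi (2013), for every $M$. On the same dictionary, Theorem 1 gives $\mathcal E(\hat f_\infty)\le5/n+\tau$.

## 6 Discussion

For $\beta<1$, the optimal rate is out of reach inside $u(\mathcal C)$, but two runs of the stagewise algorithm are enough to attain it in the ranges of Remark 4. The oracle, its leading constant one and the optimization term in (1) are all unchanged.

Some limitations remain. The bounds hold in expectation, and the dictionary must be independent of the sample. For $\beta>0$ our estimators, like the one in (1), are not normalized. The mixture estimator requires integration against log-concave measures. The estimator used to cover $N$ close to $n$ in Theorem 3(c) takes exponential time. Finally, the dependence on $\beta$ is sharp in Theorem 3(a), but it is not determined in Theorem 3(b).

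## Appendix A: Proofs for results in examples

Example 3 follows from $U'=U''$. In Example 4 we have $U''=u^{1-\beta}$, which gives $\kappa$, and $\xi(B)-\xi(0)=B^\beta/\beta$, which gives $R$. Since $u$ is convex, $\int u(g)\le1$ on $\mathcal C$. Hölder's inequality then yields
$$\int U''(g)\{\xi(\phi)-\xi(\phi')\}^2\le\frac{B^\beta}{\beta^2}\int u(g)^{1-\beta}(\phi^\beta+\phi'^\beta)\le\frac{2B^\beta}{\beta^2}.$$

## Appendix B: Proofs of lemmas

*Proof of Lemma 2* Convexity holds because $W(G_\mu)=\mu(W)$ and $U^{-1}$ is concave.

The function $z\mapsto U(\kappa\log z)$ has second derivative $\kappa(\kappa U''-U')/z^2\ge0$, so Jensen's inequality gives the bound on $G_\mu$. For two points, it reads $J(a,b)\ge\kappa\log\cosh\{(a-b)/(2\kappa)\}$. Integrating the inequality $\tanh z\ge z/\sqrt{1+z^2}$, valid for $z\ge0$, gives
$$\log\cosh z\ge\sqrt{1+z^2}-1\ge\frac{z^2}{2+|z|},$$
and the bound on $J$ follows. □

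*Proof of Lemma 3* The functions $g-b$ span a subspace of $L_2(P)$ with an orthonormal basis $(e_i)$ of at most $r$ elements. Completing squares bounds the supremum by $\sum_i\nu_m(e_i)^2/(4t)$, whose mean is at most $r/(4tm)$.

For the second bound, let $g'$ be the average of $k$ independent random elements of $\xi(\mathcal D)$ with mean $g$. The mean of $P(g'-b)^2$ is at most $P(g-b)^2+R^2/(4k)$. Hence the supremum exceeds the maximum over all $k$-term averages by at most $tR^2/(4k)$. There are at most $\binom{N+k-1}k\le(e+eN/k)^k$ such averages.

For $|y|\le R$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $E\exp[tm\{\nu_m(y)-tPy^2\}]\le1$. The expected maximum is therefore at most $k\log(e+eN/k)/(tm)$. □

*Proof of Lemma 4* We may assume $\min F=F(g_0)=0$. Put $Z(s)=\int_{\mathcal C}e^{-sF}$. For $s\ge1$, convexity gives $sF(g_0+(g-g_0)/s)\le F(g)$. A change of variables then shows $Z(s)\ge s^{-r}Z(1)$. Differentiating at $s=1$ gives $\mu(F)=-Z'(1)/Z(1)\le r$. □

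*Proof of Lemma 5* Put $Z=Y+1$ and $S(t)=\mu(Z\ge t)$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $S$ is log-concave. Since $S(0)=1$, we have $S(s+t)\le S(s)S(t)$ for $s,t\ge0$. Consequently, for $t\ge0$,
$$\mu\big((Z-t)_+^2\big)=2\int_0^\infty\!\!\int_0^\infty S(t+s+s')\,ds\,ds'\le2\mu(Z)\,\mu\big((Z-t)_+\big). \tag{4}$$
In particular, the variance of $Z$ is at most its squared mean.

Suppose first that $\mu(Z)\ge2$. Let $z(s)$ be the mean of $Z$ under the probability measure proportional to $e^{-sY}\mu$, which is also log-concave. Then $-z'(s)$ is the variance of $Z$ under this measure, so $(1/z)'\le1$. Thus $z(1/8)\ge8/5$. The left side of the lemma is therefore at least $3/5$, which exceeds $\max\chi$.

Suppose next that $\mu(Z)\le2$, and put $H(y)=y-\chi(y)$. We have $y^2=2H(y)+(y-1)_+^2$ and $(y-1)_+\le H(y)$. So (4) with $t=2$ gives $\mu(Y^2)\le6\mu(H(Y))$.

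The function $e^{-y/8}$ has Lipschitz constant $e^{1/8}/8$ on $[-1,\infty)$. Also $\mu(e^{-Y/8})\ge e^{-1/8}$ by Jensen's inequality. Hence
$$\mu(Y)-\frac{\mu(Ye^{-Y/8})}{\mu(e^{-Y/8})}=-\frac{\mathrm{Cov}_\mu(Y,e^{-Y/8})}{\mu(e^{-Y/8})}\le\frac{e^{1/4}}8\mathrm{Var}_\mu(Y)\le\mu(H(Y)),$$
because $6e^{1/4}<8$. This is the assertion. □

*Proof of Lemma 6* The function $V(g)=P\chi(v_g)$ is continuous and concave, with values in $[-3/2,1/2]$. Put $t=m/2$. For $0\le j\le m$, let
$$Z_j(g)=tV(g)-\sum_{i\le j}v_g(X_i).$$
Let $\lambda_j$ have density proportional to $e^{Z_j/8}$ on $\mathcal C$, and put $a_j=E\lambda_j(V)$. Each $Z_j$ is bounded above, so the expectations below are well defined.

Apply Lemma 5 to $\lambda_{j-1}$ with $Y(g)=v_g(X_j)$. The tilted measure is $\lambda_j$, and $X_j$ is independent of $\lambda_{j-1}$. Hence $E\lambda_j(v_g(X_j))\ge a_{j-1}$. By symmetry, the same bound holds with $X_i$ in place of $X_j$ for every $i\le j$. Lemma 4 now gives the second inequality in
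$$E\max_g\{tV(g)-jP_mv_g\}\le E\max_gZ_j(g)\le8r+ta_j-ja_{j-1}, \tag{5}$$
where the last term is absent for $j=0$. The first inequality follows by averaging over all $j$-element subsets of $X_1,\dots,X_m$.

Take weights $q_j\propto t^j/j!$ for $0\le j\le m$, normalized by $\sum_{j<m}q_j=1$. Then $jq_j=tq_{j-1}$ and $\sum_{j\le m}jq_j=t$. Moreover,
$$\frac1{q_m}=\sum_{i=1}^m\frac{m(m-1)\cdots(m-i+1)}{t^i}\ge m+1,$$
since each of the first $\lfloor m/2\rfloor+1$ terms is at least 2.

Multiply (5) by $q_j$ and sum over $j$. The right side telescopes, and we obtain
$$t\,E\max_g\{(1+q_m)V(g)-P_mv_g\}\le8r(1+q_m)+tq_ma_m .$$
Since $V\ge-3/2$ and $a_m\le1/2$,
$$E\max_g\{V(g)-P_mv_g\}\le\frac{16r(1+q_m)}m+2q_m\le\frac{24r+2}m\le\frac{26r}m .\qquad□$$

*Proof of Lemma 7* Put $T_0=0$ and
$$\Phi_j(t)=-\kappa\log\int\exp\Big[-\frac1\kappa\Big\{\sum_{i\le j}(\bar g-g)(X_{m+i})+tW(g)\Big\}\Big]\mu^{(1)}(dg).$$
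A standard exponential variable $T$ satisfies $E\int_0^Th(s)\,ds=Eh(T)$ for bounded $h$. Applying this to $T_j-T_{j-1}$ gives
$$E'\{\Phi_{j-1}(T_j)-\Phi_{j-1}(T_{j-1})\}=E'\Phi_{j-1}'(T_j)=E'\mu_j(W)=E'W(G_{\mu_j}).$$
By Lemma 2,
$$\Phi_j(T_j)-\Phi_{j-1}(T_j)\ge(\bar g-G_{\mu_j})(X_{m+j}),$$
and $X_{m+j}$ is independent of $\mu_j$. Summing over $j$ yields $\sum_jE'L(G_{\mu_j})\le E'\Phi_m(T_m)$.

Changing measure to $\sigma$ and applying Jensen's inequality gives
$$\Phi_m(T_m)\le\sigma\Big(\sum_{i\le m}(\bar g-g)(X_{m+i})+T_mW(g)\Big)+\kappa\,\mathrm{KL}(\sigma,\mu^{(1)}).$$
Take $E'$ and use $E'T_m=m$. □

## Appendix C: Proofs of theorems

*Proof of Theorem 1* Put $a=\hat g_1^A$ and $b=\hat g_2^A$. These are independent and identically distributed, and $W(a)\le W(\hat g_1)+\rho(A)$. Lemma 1 gives $E\widehat L_1(\hat g_1)\le L^*+\tau$. By (2),
$$\mathcal E(\hat f_A)\le\tau+\rho(A)+E\{P(\bar g-a)-P_m(\bar g-\hat g_1)-PJ(a,b)\}. \tag{6}$$
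Since $b$ is independent of the first half of the sample, $EP(\bar g-b)=EP_m(\bar g-b)$. This quantity is finite in each part of the theorem. So the expectation in (6) equals
$$E\{P(b-a)-PJ(a,b)-P_m(b-\hat g_1)\}. \tag{7}$$

(i) For $A=\infty$ we have $\rho(A)=0$ and $a=\hat g_1$. Since $J\ge0$ and $E\nu_m(b)=0$, (7) is at most $E\nu_m(\hat g_1)\le E\max_\phi\nu_m(\xi(\phi))$. Now use $\nu_m=2E(\nu_n\mid X_1,\dots,X_m)$ and Jensen's inequality.

(ii) The expectation in (6) is at most $R$, which gives the third bound. Put $\Gamma=4\kappa+R$. By Lemma 2, (7) is at most
$$E\{\nu_m(a-b)-P(a-b)^2/(2\Gamma)\}.$$
Condition on $b$ and apply Lemma 3 with $t=1/(2\Gamma)$. Its first bound equals $\Gamma r/n$.

For the remaining bound we may assume $\ell\le n$. Take $k=\lceil\sqrt{n/\ell}\rceil\le2\sqrt{n/\ell}$. Then $\log(e+eN/k)\le1+\frac12\log\ell+\ell\le2\ell$. The second bound of Lemma 3 is thus at most $(16+\frac18)\Gamma\sqrt{\ell/n}$.

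(iii) Now put $\Gamma=4\kappa+A$ and $v_g=(b-g)/\Gamma$. Since $b\ge\bar g-A$, we have $v_g\ge-1$ on $\mathcal C$. Also $|a-b|\le A$ and $a\ge\hat g_1$. Lemma 2 and the monotonicity of $\chi$ give, pointwise,
$$b-a-J(a,b)\le b-a-\frac{(b-a)^2}{2\Gamma}=\Gamma\chi\Big(\frac{b-a}\Gamma\Big)\le\Gamma\chi(v_{\hat g_1}).$$
Hence (7) is at most $\Gamma E\{P\chi(v_{\hat g_1})-P_mv_{\hat g_1}\}$. Conditioning on $b$ and applying Lemma 6 bounds this by $52\Gamma r/n$. □

*Proof of Theorem 2* Let $g^*$ minimize $L$ on $\mathcal C$. Given the data, draw $g_1\sim\mu^{(1)}$ and $g_2\sim\mu^{(2)}$ independently. Put
$$\Delta_1=L^*-E\min_{\mathcal C}\widehat L_1\ge0,\qquad\Delta_2=EL(g_1)-L^*\ge0 .$$
These quantities need not be of order $r/n$. We show that they cancel between the two parts of $\Pi$.

Lemma 4 gives $E\widehat L_1(g_1)\le L^*-\Delta_1+\Gamma r/m$. Since $g_2$ is independent of the first half, Lemma 3 with $t=1/(4\Gamma)$ and Lemma 2 give
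$$E\{L(g_1)-\widehat L_1(g_1)\}=E\nu_m(g_1-g_2)\le\tfrac12EPJ(g_1,g_2)+\Gamma r/m .$$
Therefore $EPJ(g_1,g_2)\ge2\Delta_1+2\Delta_2-4\Gamma r/m$. Let $G_0$ be the $U$-mean of $(\mu^{(1)}+\mu^{(2)})/2$. By convexity and (2),
$$EL(G_0)-L^*\le\Delta_2-EPJ(g_1,g_2)\le4\Gamma r/m-2\Delta_1-\Delta_2 . \tag{8}$$

Next let $\sigma$ be the image of $\mu^{(1)}$ under the map $g\mapsto g'=(1-\alpha)g^*+\alpha g$. Convexity of $L$ gives $E\sigma(L)\le L^*+\alpha\Delta_2$. A change of variables and convexity of $\widehat L_1$ give
$$\begin{aligned}\mathrm{KL}(\sigma,\mu^{(1)})&=r\log\frac1\alpha+\frac m\Gamma\,\mu^{(1)}\big(\widehat L_1(g')-\widehat L_1(g)\big)\\&\le r\log\frac1\alpha+\frac m\Gamma\{\widehat L_1(g^*)-\min_{\mathcal C}\widehat L_1\}.\end{aligned}$$
By Lemma 7 and $\kappa/\Gamma=\alpha$,
$$\frac1m\sum_jEL(G_{\mu_j})-L^*\le\alpha(\Delta_1+\Delta_2)+\frac{\kappa r}m\log\frac1\alpha . \tag{9}$$

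By Lemma 2, $\mathcal E(\bar f)$ is at most $\alpha$ times (8) plus $1-\alpha$ times (9). In this sum $\Delta_1$ and $\Delta_2$ have negative coefficients. What remains is at most $(\kappa r/m)\{4+\log(1/\alpha)\}$, and $1/\alpha=4+R/\kappa$. □

Parts (a) and (c) of Theorem 3 use the following construction.

**Lemma 8** *Take $K$ disjoint blocks, each consisting of $Q$ cells of measure $1/(4n)$ indexed by $\mathbb Z_Q$. Let $p_j\ge0$ for $j\in\mathbb Z_Q$, with $\sum_jp_j\le2$ and average $\bar p>0$. For $\omega\in\mathbb Z_Q^K$, let $f_\omega$ be a density that equals $p_{j-\omega_i}$ on cell $j$ of block $i$ and does not depend on $\omega$ elsewhere. Then every estimator satisfies*
$$\max_\omega E_{f_\omega}D_U(f_\omega,\tilde f)\ge\frac K{8n}\sum_jd_\beta(p_j,\bar p).$$

*Proof* Let $\omega$ be uniform. Block $i$ has probability at most $1/(2n)$, so it contains no observation with probability at least $1/2$. On that event the likelihood does not involve $\omega_i$, and $\omega_i$ is uniform given the data. For every $t$,
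$$\sum_jd_\beta(p_j,t)=\sum_jd_\beta(p_j,\bar p)+Qd_\beta(\bar p,t).$$
The conditional expected loss on the block is therefore at least $(4n)^{-1}\sum_jd_\beta(p_j,\bar p)$. Sum over the blocks. □

*Proof of Theorem 3* The upper bounds in (a) and (b) follow from Example 4, together with Theorem 2 and with Theorem 1(ii) as $\tau\to0$. In their lower bounds we take $B=1$. The general case follows by multiplying densities by $B$ and dividing measures by $B$, which multiplies $D_U$ by $B^\beta$.

*Lower bound in (a).* In Lemma 8 take
$$K=\lfloor r/2\rfloor,\qquad Q=\lfloor\beta^{-1/2}\rfloor+1,\qquad p_j=|\cos(\pi j/Q)|^{2/\beta}.$$
We have $\beta Q^2\le4$ and $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$. So $p_j\le e^{-\pi^2j^2/4}$ for $|j|\le Q/2$, and $\sum_jp_j\le1.2$. Complete each $f_\omega$ to a density by giving it the value 1 on a further set of suitable measure.

Let $\mathcal D=\{f_\omega\}$, so that the approximation error is zero. Since
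$$p_{j-\omega_i}^\beta=\tfrac12+\tfrac12\cos\{2\pi(j-\omega_i)/Q\},$$
the dimension is at most $2K\le r$. With $t=1.2/Q\le0.6$,
$$d_\beta(p_0,\bar p)\ge\int_t^1(1-z)z^{\beta-1}dz\ge t^\beta(t-1-\log t)\ge c\log(e/\beta).$$
The last step uses $t^\beta\ge(0.6\sqrt\beta)^\beta\ge0.4$ and $Q\ge\max\{2,\beta^{-1/2}\}$. Lemma 8 gives the claim.

*Lower bound in (b).* Let $F$ and $F'$ be disjoint sets of measures 1 and $T\ge1$. Let $s_1,\dots,s_{N-1}$ be orthonormal $\pm1$-valued functions on $F$. For $y:F\to[-3/4,-1/4]$, let $f_y$ be the density that equals $u(y)$ on $F$ and is constant on $F'$. On this range $1+t\le u(t)\le e^t$, so both $u$ and $u'=u^{1-\beta}$ lie in $[1/4,1]$.

Take as words the $f_y$ with $y=-1/2$ and $y=-1/2+s_j/4$. If $y$ is a convex combination of these functions, then $f_y$ agrees on $F$ with an element of $u(\mathcal C)$, and both are at most $1/T$ on $F'$. The approximation error of $f_y$ is thus $O(T^{-\beta})$ for fixed $\beta$, and it vanishes as $T\to\infty$.

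Put
$$k=\min\{N-1,\lceil\sqrt{n/\ell}\rceil\},\qquad Q=\lfloor(N-1)/k\rfloor+1,\qquad a=\min\{1/k,\sqrt{(\log Q)/n}\}.$$
Form $k$ disjoint groups, each of $Q-1$ of the functions $s_j$. A vector $\omega\in\{0,\dots,Q-1\}^k$ selects one function from each group with $\omega_i\ne0$. Let $f_\omega=f_y$, where $y$ is $-1/2$ plus $a/4$ times the sum of the selected functions. Bounding the Kullback-Leibler divergence by the chi-squared divergence gives
$$\mathrm{KL}(f_\omega,f_0)\le\Big(2+\frac1{1-e^{-1/2}}\Big)\frac{ka^2}{16}\le\frac{ka^2}3 .$$
We also have
$$\|f_\omega-f_{\omega'}\|_{L_2(F)}^2\ge\frac{a^2}{256}\,\#\{i:\omega_i\ne\omega_i'\}.$$

Let $\omega$ be uniform. Its coordinates are independent, so their mutual informations with the sample sum to at most $nka^2/3\le k(\log Q)/3$. By Fano's inequality and concavity of the binary entropy $h$, the expected fraction $\delta$ of wrong coordinates of any decoder satisfies
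$$(1-\delta)\log Q-h(\delta)\le\tfrac13\log Q .$$
Since $h(0.1)<0.47\log2$, this forces $\delta>0.1$.

Let $f_{\hat\omega}$ be nearest to $\min\{\tilde f,1\}$ in $L_2(F)$. For $s\le1$ we have $d_\beta(s,t)\ge\frac12(s-\min\{t,1\})^2$. Hence $D_U(f_\omega,\tilde f)\ge\frac18\|f_\omega-f_{\hat\omega}\|^2_{L_2(F)}$, and the average risk is at least
$$cka^2=c\min\{1/k,\ k(\log Q)/n\}.$$

It remains to compare this with $\psi$. First, $1/k\ge\psi/2$. If $k=N-1$, then $k(\log Q)/n\ge cN/n$. Otherwise $\sqrt{n/\ell}\le k\le2\sqrt n$ and $Q\ge\max\{2,N/(4\sqrt n)\}$. In that case $Q^4\ge e+4Q\ge e^\ell$, so $k(\log Q)/n\ge\frac14\sqrt{\ell/n}$.

*Lower bound in (c).* Let $\mathcal X$ have measure 1, and take
$$K=\min\{\lfloor(N-1)/2\rfloor,n\},\qquad Q=\lfloor\sqrt{n/K}\rfloor+1 .$$
The blocks of Lemma 8 have total measure at most $1/2$. Obtain $E_\omega$ from $\mathcal X$ by deleting, in each block $i$, all cells except cell $\omega_i$. Its measure is $\gamma=1-K(Q-1)/(4n)\ge3/4$. For $f_\omega=1_{E_\omega}/\gamma$, Lemma 8 bounds the maximal risk below by $K(\log Q)/(8n)$.

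The dictionary consists of the uniform density and two words $\phi_i^\pm$ for each block. Up to normalizing constants in $[1/2,1]$, these words equal 1 outside block $i$. On its cell $j\in\{0,\dots,Q-1\}$ they equal $\exp(-T^{2j+2})$ and $\exp(-T^{2(Q-j)})$, respectively, where $T$ is large.

Give $\phi_i^+$ the weight $T^{-2\omega_i-3}$, give $\phi_i^-$ the weight $T^{-2(Q-\omega_i)-1}$, and put the remaining weight on the uniform density. As $T\to\infty$, the resulting $g\in\mathcal C$ is $o(1)$ outside the blocks. On cell $j$ of block $i$ it equals
$$-T^{2(j-\omega_i)-1}-T^{2(\omega_i-j)-1}+o(1).$$
So $e^g\to1_{E_\omega}$ uniformly, and
$$D_U(f_\omega,e^g)\to\gamma-1-\log\gamma\le(1-\gamma)^2\le\frac K{16n}.$$
Since $Q\ge\max\{2,\sqrt{n/K}\}$, it follows that
$$\mathcal M\ge\frac K{16n}(2\log Q-1)\ge c\,\frac Kn\log\frac{en}K\ge\frac c4\cdot\frac Nn\log\Big(1+\frac nN\Big).$$

For the second term, apply Lemma 8 with $K=1$, $Q=N$, $p_0=1$ and $p_j=\delta$ for $j\neq0$. Complete the $f_\omega$ as in (a) and take $\mathcal D=\{f_\omega\}$. Letting $\delta\downarrow0$ gives $\mathcal M\ge(\log N)/(8n)$.

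*Upper bound in (c).* We use the progressive mixture bound (Yang 2000; Catoni 2004). Given densities $p_1,\dots,p_K$ and $k$ observations from any $f$, there is an estimator $\hat p$ with
$$E\,\mathrm{KL}(f,\hat p)\le\min_i\mathrm{KL}(f,p_i)+\frac{\log K}{k+1}. \tag{10}$$

Suppose $N>n$. For $g=\sum_j\lambda_j\log\phi_j\in\mathcal C$ we have $D_U(f,e^g)\ge\sum_j\lambda_j\mathrm{KL}(f,\phi_j)-1$. So (10) gives $\mathcal M\le1+(\log N)/n$, which is of the required order.

Suppose $N\le n$. For each vector $z$ of $N$ nonnegative integers with sum at most $N$, let $\mathcal C_z\subset\mathcal C$ be the polytope generated by the weights satisfying $\lambda_j\le(z_j+1)/N$ for all $j$. These polytopes cover $\mathcal C$, and there are at most $4^N$ of them. On $\mathcal C_z$, the arithmetic-geometric mean inequality gives
$$e^g\le\sum_j\frac{z_j+1}N\,\phi_j,$$
and the right side has integral at most 2.

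By Remark 3, Theorem 1(iii) applies to $\mathcal C_z$, with the exponentials of its vertices as words, $\tau=0$ and $\rho(A)\le2e^{-A}$. Apply it to the first $2\lfloor n/4\rfloor$ observations with $A=\log(en/N)$, and normalize as in Remark 2. The excess risk over $\mathcal C_z$ is at most $C(N/n)\log(en/N)$. Aggregating these estimators by (10) on the remaining observations adds at most $2N(\log4)/n$. Finally, $\log(en/N)\le C\log(1+n/N)$. □

*Proof of Theorem 4* Let $\mathcal X$ consist of three cells of measure 1. Put $\delta=1/(4\sqrt n)$ and $t=\delta/17$. Define, by their values on the cells,
$$\phi_+=(t,\tfrac t2,1-\tfrac{3t}2),\qquad\phi_-=(\tfrac t2,t,1-\tfrac{3t}2),\qquad f_\pm=(\tfrac{1\pm\delta}2,\tfrac{1\mp\delta}2,0).$$
The number $\Delta=\{\xi(t)-\xi(t/2)\}/2$ satisfies $t^\beta/4\le\Delta\le(\log2)/2$. Since the words are bounded by 1, the assumptions hold with $B_U=\kappa=R=1$.

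The elements of $\mathcal C$ are $g_s=\frac{1+s}2\xi(\phi_+)+\frac{1-s}2\xi(\phi_-)$ for $|s|\le1$. The function $s\mapsto W(g_s)$ is even and convex, with derivative $\Delta t/2$ at $s=1$. Therefore
$$D_U(f_\pm,u(g_s))-D_U(f_\pm,\phi_\pm)\ge\delta\Delta(1\mp s)-\Delta t/2 .$$
We have $n\,\mathrm{KL}(f_+,f_-)\le2n\delta^2/(1-\delta)\le1/6$. By Pinsker's inequality, the two sample distributions are within $1/2$ in total variation. Thus any estimator $\hat s\in[-1,1]$ satisfies $E_+\hat s-E_-\hat s\le1$. The average of the two excess risks is then at least
$$\Delta(\delta-t)/2=8t\Delta\ge2t^{1+\beta}.$$

Finally, $\gamma=\int u(g_s)$ lies in $[1-t/2,1]$. Dividing $u(g_s)$ by $\gamma$ does not decrease $W$. By concavity of $\xi$, it raises $g_s$ on the first two cells by at most $t^\beta(1/\gamma-1)\le t^{1+\beta}$. The normalized estimator therefore has average excess risk at least $t^{1+\beta}=(68\sqrt n)^{-(1+\beta)}$. □

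## References

- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems 20*.
- Bellec, P. C. (2017). Optimal exponential bounds for aggregation of density estimators. *Bernoulli*, 23, 219–248.
- Blum, A., & Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35, 193–205.
- Breiman, L. (1996). Bagging predictors. *Machine Learning*, 24, 123–140.
- Butucea, C., Delmas, J.-F., Dutfoy, A., & Fischer, R. (2017). Optimal exponential bounds for aggregation of estimators for the Kullback-Leibler loss. *Electronic Journal of Statistics*, 11. arXiv:1601.05686.
- Catoni, O. (2004). *Statistical learning theory and stochastic optimization*. Berlin: Springer.
- Catoni, O. (2007). *PAC-Bayesian supervised classification*. IMS Lecture Notes 56.
- Compton, S., Lugosi, G., Mourtada, J., Qian, J., & Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
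- Dalalyan, A. S., & Sebbar, M. (2018). Optimal Kullback-Leibler aggregation in mixture density estimation by maximum likelihood. *Mathematical Statistics and Learning*, 1, 1–35.
- Foster, D. J., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2018). Logistic regression: the importance of being improper. In *Proceedings of COLT*.
- Høgsgaard, M. M., Rebeschini, P., & Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.
- Kalai, A. T., & Vempala, S. (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31, 253–266.
- Klemelä, J. (2007). Density estimation with stagewise optimization of the empirical risk. *Machine Learning*, 67, 169–195.
- Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Proceedings of COLT*.
- Marsden, A., Duchi, J., & Valiant, G. (2021). On misspecification in prediction problems and robustness via improper learning. arXiv:2101.05234.
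- Matsuno, D., & Naito, K. (2026). Semiparametric regression with stagewise empirical risk minimization. arXiv:2611.20642.
- Mourtada, J., & Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23. arXiv:1912.10784.
- Naito, K., & Eguchi, S. (2013). Density estimation with minimization of U-divergence. *Machine Learning*, 90, 29–57.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.
- Rigollet, P., & Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics*, 16, 260–280.
- Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Proceedings of COLT*.
- Vovk, V. (1990). Aggregating strategies. In *Proceedings of COLT*.
- Yang, Y. (2000). Mixing strategies for density estimation. *Annals of Statistics*, 28, 75–87.
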